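\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\I}{\mathcal{I}}

\begin{document}
\title{A Tight Ratio for Non-Submodular Maximization on Matroids\\ via the Mean Primal Curvature of the Greedy Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smith and Thai bound the performance of the greedy algorithm on a uniform matroid by a sum of primal curvatures, and they propose relaxing uniformity as future work. If, from each greedy prefix, this sum is at most $\beta$ times its number of terms, their ratio is at least $1-e^{-1/\beta}$. This hypothesis controls marginal gains only on average, so any single gain may grow by an unbounded factor.

We determine what the hypothesis yields on general matroids. For normalized monotone objectives, greedy attains the ratio $1/(c\beta)$, where $c=4.311\ldots$ is the larger root of $c\ln(2e/c)=1$. For every fixed $\beta>1$, no algorithm making polynomially many value queries has a better constant ratio under this hypothesis, even on a partition matroid. If the hypothesis is imposed at every set, the constant $c$ remains optimal for greedy as $\beta\to\infty$. All three results extend to intersections of $p$ matroids, with an explicit constant $c_p<e(p+1)$.
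\end{abstract}

\section{Introduction}
For monotone submodular objectives, the greedy algorithm loses little when a cardinality constraint is replaced by a general matroid: its ratio falls from $1-1/e$ \cite{nwf} to $1/2$ \cite{fnw}. Without submodularity, the same change can be far more costly. A submodularity ratio of $\gamma$ gives greedy a guarantee of $1-e^{-\gamma}$ on uniform matroids \cite{dk}. Yet Feldman \& Ward recently showed that no constant guarantee survives on partition matroids, for any $\gamma<1$ \cite{fw}. A constant can be recovered by bounding the growth of \emph{every} marginal gain \cite{gg,gong}, but one exceptional element is enough to make such a bound useless.

The \emph{primal curvature} of Smith \& Thai \cite{st} suggests a middle course. They add a sequence of elements to a partial greedy solution, record the factor by which the gain of each has changed when its turn comes, and bound only the \emph{sum} of these factors. A large factor is then harmless if it takes many elements to bring it about. Their analysis covers uniform matroids, and they close by suggesting that this restriction be relaxed.

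How far can it be relaxed? We answer this in terms of the average factor, which we call the \emph{mean primal curvature} $\beta$. The element-wise theory suggests a ratio of $1/(1+\beta)$, while the example of Feldman \& Ward suggests that there may be no constant at all. Neither is correct. When $\beta>1$ is measured along the greedy path, the answer is $1/(4.311\ldots\,\beta)$, both for greedy and for the best algorithm making polynomially many queries. As $\beta$ decreases to $1$, the guarantee on uniform matroids tends to $0.632$, while the best possible guarantee on partition matroids tends to $0.232$.

Sec.~\ref{sec:prelim} reviews the definitions and the closest prior work. Sec.~\ref{sec:ratio} proves the ratio and then gives two constructions that match it. Sec.~\ref{sec:conclusion} lists the questions that remain.

\medskip\noindent\textbf{Contributions.} Let $c_p=\min_{x>1}\frac{(p+1)x-1}{\ln x}$. For normalized monotone objectives, we give:
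\begin{itemize}
\item A ratio of $1/(c_p\beta)$ for greedy on any $p$-system, when the mean primal curvature is at most $\beta$ at the greedy prefixes (Theorem~\ref{thm:ratio}).
\item A matching bound for all algorithms making polynomially many value queries, under the same hypothesis and for every fixed $\beta>1$ (Theorem~\ref{thm:oracle}).
\item An example showing that, for greedy and as $\beta\to\infty$, the constant $c_p$ cannot be improved even if the curvature is bounded at every set (Theorem~\ref{thm:global}).
\end{itemize}

\subsection{Background \& Related Work}\label{sec:prelim}
\subsubsection{Constraints \& the Greedy Algorithm}
Throughout, $X$ is finite and $f:2^X\to\mathbb{R}$ is monotone non-decreasing and normalized, meaning $f(\emptyset)=0$. We write $f_x(S)=f(S\cup\{x\})-f(S)$, $H_n=\sum_{i=1}^n1/i$ and $t_+=\max\{t,0\}$. The indicator of a statement $P$ is $[P]$.

Let $p\ge1$ be an integer. A non-empty downward-closed family $\I\subseteq2^X$ is a \emph{$p$-system} if, for each $Y\subseteq X$, the sizes of the maximal feasible subsets of $Y$ differ by a factor of at most $p$. Every intersection of $p$ matroids is a $p$-system. The greedy algorithm starts from $S_0=\emptyset$ and repeatedly adds an element of largest gain among those that preserve feasibility. It stops at a maximal set $S_k$. For submodular $f$, its ratio on an intersection of $p$ matroids is $1/(p+1)$ \cite{fnw}.

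\subsubsection{Curvature-Based Ratios}
The following quantity localizes the elemental curvature of Wang et al.\ \cite{wang}.

\begin{defn}[Total Primal Curvature \cite{st}]
For $S\subseteq T$ and $x\notin T$,
\[\Gamma(x\mid T,S)=f_x(T)/f_x(S).\]
\end{defn}

We take $0/0=0$ and $a/0=\infty$ for $a>0$. The \emph{curvature sum} at $S$ of a sequence of distinct elements $x_1,\dots,x_r\notin S$ is
\begin{equation}\label{eq:sum}
\sum_{t=1}^r\Gamma\bigl(x_t\mid S\cup\{x_1,\dots,x_{t-1}\},\,S\bigr).
\end{equation}
On a $k$-uniform matroid, Smith \& Thai obtain the ratio $1-(1-1/\hat\Gamma)^k$ from any estimator $\hat\Gamma$ that bounds \eqref{eq:sum} for $r\le k$. Their proof uses the estimator only at the greedy prefixes.

If instead every individual total primal curvature is at most $\Gamma$, greedy has ratio $1/(1+\Gamma)$ on any matroid \cite{gg,gong}.

\subsubsection{Ratios Based on Weak Submodularity}
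The submodularity ratio \cite{dk} is the largest $\gamma\le1$ such that $\gamma(f(T)-f(S))\le\sum_{x\in T\setminus S}f_x(S)$ for all $S\subseteq T$. On uniform matroids, $1-e^{-\gamma}$ is optimal for polynomially many queries \cite{hfwk}. On general matroids of rank $k$, Zhang et al.\ \cite{zhang} sharpened the result of \cite{fw}: the worst-case ratio of greedy is $\Theta(k^{-1/2})$ for each fixed $\gamma\in(0,1)$.

Other algorithms do achieve constants. Chen et al.\ obtain $(1+1/\gamma)^{-2}$ \cite{cfk}, and Fu et al.\ improve this to a ratio of order $\gamma^2\log(1/\gamma)$ for small $\gamma$ \cite{fu}. These guarantees need a hypothesis at sets off the greedy path.

\section{A Tight Ratio Without Uniformity}\label{sec:ratio}
We first define the mean primal curvature and derive a ratio from it. We then show in two ways that the ratio cannot be improved. The problem is the following.

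\begin{problem}[$p$-System Maximization]
Given a $p$-system $(X,\I)$ and a normalized monotone non-decreasing function $f$, find a set $S^*\in\I$ maximizing $f$.
\end{problem}

\subsection{Construction of the Ratio}
A bound on \eqref{eq:sum} that ignores the length of the sequence is too weak for general matroids. For $k\ge4$, let
\[f(S)=2[g\in S]+[o\in S]+[o'\in S]+(k-3)[o,o'\in S],\]
add $k-2$ worthless elements, and forbid only the pair $\{g,o\}$. This matroid has rank $k$, and every curvature sum is at most $k$, which is the estimator used for submodular functions. Nevertheless, greedy obtains $3$ against an optimum of $k-1$. We therefore divide by the length.

\begin{defn}[Mean Primal Curvature]
For $S\ne X$, let $\beta(S)$ be the least number such that, for every $r$, each sequence of length $r$ has curvature sum at most $\beta(S)\,r$ at $S$. The \emph{path curvature} of a greedy run is $\max_{m<k}\beta(S_m)$. The \emph{global curvature} of $f$ is $\max_S\beta(S)$.
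\end{defn}

Thus $\beta(S)\le\beta$ says exactly that $\beta k$ is a valid Smith--Thai estimator at $S$ for every budget $k$. On uniform matroids, path curvature $\beta$ gives a ratio of at least $1-e^{-1/\beta}$.

The global curvature lies between the two parameters of Sec.~\ref{sec:prelim}. It is at most the largest total primal curvature, and it can be much smaller. For a fixed element $x$, the function $|S|+\epsilon[x\in S](|S|-1)$ has global curvature at most $1+\epsilon$, although the gain of $x$ grows by the factor $1+\epsilon(|X|-1)$. In the other direction, global curvature at most $\beta$, with $\beta\ge1$, implies $\gamma\ge1/\beta$. To see this, list $T\setminus S$ in decreasing order of $f_x(S)$ and sum by parts.

From now on, write $c=c_p$ and let $\lambda>1$ minimize $((p+1)x-1)/\ln x$. The first-order condition and minimality give
\begin{equation}\label{eq:c}
c=(p+1)\lambda,\qquad c\ln\lambda=c-1,\qquad c\ln x\le(p+1)x-1\quad(x\ge1).
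\end{equation}
In particular, $4.311\ldots=c_1\le c_p<e(p+1)$. The number $c_1$ is also known as the height constant of random binary search trees \cite{devroye}.

The classical analysis charges each optimal element to the greedy step that blocks it. Here that fails, because the gain of the element may grow greatly afterward. We instead charge a whole interval of steps to its first step. Assume that the path curvature is finite, and define
\begin{gather*}
\delta_m=f(S_{m+1})-f(S_m),\qquad d_m=\beta(S_m)\,\delta_m,\\
O_m=\{o\in S^*: o\in S_m\text{ or }S_m\cup\{o\}\notin\I\},\qquad R_m=f(S_m\cup O_m).
\end{gather*}
The sets $O_m$ increase from $O_0=\emptyset$ to $O_k=S^*$, so $R_0=0$ and $R_k\ge f(S^*)$. For $m\ge k$, put $R_m=R_k$ and $d_m=0$.

\begin{lemma}\label{lem:interval}
For all integers $0\le m\le n$,
\[R_n-R_m\le\bigl((p+1)n-m\bigr)\,d_m.\]
\end{lemma}
\begin{proof}
It suffices to treat $m<n\le k$. The set $S_n$ is a maximal feasible subset of $S_n\cup O_n$, and $O_n$ is feasible. Hence $|O_n|\le pn$; this count is the standard one \cite{fnw}.

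Form a sequence by listing $O_m\setminus S_m$ first and $(S_n\cup O_n)\setminus(S_m\cup O_m)$ second. Its length is at most $pn+n-m$, and the gains along the second part add up to $R_n-R_m$. Each element $x$ of the second part could have been added to $S_m$, so $f_x(S_m)\le\delta_m$. Its gain in the sequence is therefore at most $\delta_m$ times its term in \eqref{eq:sum}. The terms of the first part are non-negative, and the claim follows.
\end{proof}

We apply this to intervals that grow geometrically, averaged over their offset. The device is familiar from other settings, such as the minimum latency problem \cite{gk}.

\begin{theorem}\label{thm:ratio}
Let $f$ be normalized and monotone non-decreasing. On any $p$-system, a greedy run with path curvature at most $\beta<\infty$ satisfies
\[f(S^*)\le c_p\sum_{m=0}^{k-1}\beta(S_m)\,\delta_m\le c_p\,\beta\,f(S_k).\]
\end{theorem}
\begin{proof}
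Let $\rho(y)=R_{\lfloor y\rfloor-1}$ for $y\ge2$, and $\rho(y)=R_0=0$ for $0<y<2$. For $Y\ge k+2$,
\begin{equation}\label{eq:integral}
\int_0^Y\frac{\rho(\lambda y)-\rho(y)}{y}\,dy=\int_Y^{\lambda Y}\frac{\rho(y)}{y}\,dy=R_k\ln\lambda.
\end{equation}
We bound the left side piece by piece, using Lemma~\ref{lem:interval} with $n=\lfloor\lambda y\rfloor-1$.

First let $y\in[m+1,m+2)$ with $m\ge1$. Then $n\le\lambda y-1$ and $m>y-2$. Since $p\ge1$,
\[(p+1)n-m\le(p+1)(\lambda y-1)-y+2\le(c-1)y.\]
By \eqref{eq:c}, this interval contributes at most $(c-1)d_m=c\,d_m\ln\lambda$.

Next let $y<2$. The integrand vanishes unless $y\ge2/\lambda$. Taking $m=0$, the contribution is at most
\[(p+1)d_0\int_{2/\lambda}^2\frac{\lambda y-1}{y}\,dy=(p+1)d_0\bigl(2(\lambda-1)-\ln\lambda\bigr)\le c\,d_0\ln\lambda,\]
where we used the inequality $2(\lambda-1)\le(\lambda+1)\ln\lambda$, valid for all $\lambda\ge1$.

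Adding these bounds in \eqref{eq:integral} gives $R_k\le c\sum_md_m$. Finally, $\sum_m\delta_m=f(S_k)$.
\end{proof}

Like the bound of Smith \& Thai, the first inequality adapts to the instance. It depends only on the average of the values $\beta(S_m)$, weighted by the greedy gains.

\subsection{Optimality Among All Algorithms}\label{sec:oracle}
Lemma~\ref{lem:interval} appears wasteful, since the blocked elements $O_m$ count toward the length of the sequence while their terms are discarded. Our examples show that this loss is real. A blocked element will have a large gain at $S_m$, which makes its own term small. At the same time, nearly all blocked elements will be needed to unlock the later gains. The example of \cite{fw} also uses logarithmic gains unlocked by a blocked element, but its mean primal curvature is unbounded.

\emph{The constraint.} Both examples use the same constraint, with parameters $K$ and $N$. Let $G=\{g_1,\dots,g_{2K}\}$. For each \emph{level} $i\le K$ and each $q\le p$, add a \emph{slot} $X_{i,q}$ of $N$ new elements. The level of a slot element $x$ is denoted $\ell(x)$. The $q$-th partition matroid allows at most one element of $\{g_i\}\cup X_{i,q}$ for each $i\le K$, and imposes nothing else. A set is feasible if it is independent in all $p$ matroids.

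For a set $S$, write $b=|S\cap G|$ and $A=S\setminus G$. Let $a_i$ count the elements of $A$ of level at most $i$. Both objectives are built on the monotone submodular function
\[h(S)=H_{b+\min\{|A|,1\}}.\]
When $f$ is a sum of monotone parts, the \emph{contribution} of a part to \eqref{eq:sum} is obtained by using that part's gains in the numerators, while keeping the denominators $f_x(S)$. We will use the following consequences of $H_n-H_{m+1}\le\ln\frac{n}{m+1}$ and \eqref{eq:c}. For $0\le m<n$,
\begin{equation}\label{eq:harm}
(m+1)(H_n-H_m)-1\;\le\;(m+1)\ln\frac{n}{m+1}\;\le\;\frac{(p+1)n-m}{c}.
\end{equation}

\emph{Ties.} In both examples, every element that can be added to $S_m=\{g_1,\dots,g_m\}$ has gain exactly $1/(m+1)$. We analyze the run that selects $g_1,\dots,g_{2K}$ in order. Adding a modular weight $\tau(2K+1-i)$ to each $g_i$ makes this the only greedy run. All denominators below are positive, and our curvature bounds are strictly less than $\beta$. The conclusions therefore persist for sufficiently small $\tau>0$.

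The first example hides the optimum at random, in the manner of Nemhauser \& Wolsey \cite{nw}.

\begin{theorem}\label{thm:oracle}
Fix an integer $p\ge1$, and fix $\beta>1$ and $\epsilon>0$. Consider a randomized algorithm that makes polynomially many value queries, on arbitrary sets, and returns a feasible set. There is a normalized monotone instance on an intersection of $p$ partition matroids, with path curvature at most $\beta$, on which its expected value is at most
\[\left(\frac1{c_p\beta}+\epsilon\right)f(S^*).\]
\end{theorem}
\begin{proof}
Choose a small $\eta>0$ with $1+\eta\le\beta-\eta$, and put $\kappa=c(\beta-\eta)$. For large $K$, let $N=2pK$, $s=\lceil(\log_2K)^2\rceil$ and $m_0=s^2$. In each slot, choose one \emph{hidden} element independently and uniformly.

Call a slot \emph{crowded} if $S$ contains at least two of its elements. A level $i$ with $m_0<i\le K$ is \emph{open} if at least one of the following holds:
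\begin{enumerate}
\item[(i)] each slot of level at most $i$ is crowded or has its hidden element in $S$;
\item[(ii)] all but at most $s$ slots of level at most $i$ are crowded.
\end{enumerate}
No other level is ever open. Define
\begin{equation}\label{eq:f1}
f(S)=h(S)+\sum_{i=1}^b\frac{\eta\,[a_i\ge1]+(\kappa-1-\eta)\,[i\text{ is open}]}{i}.
\end{equation}
Both rules are preserved when elements are added, so $f$ is monotone. An open level $i$ requires
\begin{equation}\label{eq:open}
a_i\ge pi-s>m_0-s.
\end{equation}
Consequently, at $S_m$ a slot element of level $\ell\le m$ has gain $\frac1{m+1}+\eta(H_m-H_{\ell-1})$. Every other element has gain $\frac1{m+1}$.

To bound the path curvature, fix $m<2K$ and a sequence of length $r$ outside $S_m$.

\emph{Short sequences.} Suppose $r\le m_0-s$. By \eqref{eq:open}, no level opens. The part $h+\eta\sum_{i\le m}[a_i\ge1]/i$ is submodular and has the same gains as $f$ at $S_m$, so it contributes at most $r$. The terms with $i>m$ gain at most $\eta r/(m+1)$ in total, so they contribute at most $\eta r$. The curvature sum is at most $(1+\eta)r\le(\beta-\eta)r$.

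\emph{Long sequences.} Suppose $r>m_0-s$. A term of \eqref{eq:f1} with $i\le m$ gains at most $\kappa/i$ in total. It grows only when a slot element of level at most $i$ is added, and the gain of such an element at $S_m$ is at least $\eta(m-i+1)/m$. These terms therefore contribute at most
\[\frac\kappa\eta\sum_{i=1}^m\frac{m}{i(m-i+1)}\le\frac{2\kappa H_m}{\eta}.\]

It remains to consider $h$ and the terms with $i>m$. Their contribution is at most $m+1$ times their total gain. Let $b'$ be the final value of $b$. If no level in $(m,b']$ is open at the end, the contribution is at most $1+(1+\eta)r$.

Otherwise, let $n$ be the largest such open level. The sequence contains $b'-m$ elements of $G$ and, by \eqref{eq:open}, at least $pn-s$ slot elements. By \eqref{eq:harm}, the contribution is at most
\begin{align*}
1+\kappa(m+1)(H_n-H_m)+(1+\eta)(b'-n)
&\le1+\kappa+(\beta-\eta)(pn+b'-m)\\
&\le1+\kappa+(\beta-\eta)(r+s).
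\end{align*}
In either case, the curvature sum is at most $(\beta-\eta)r+O(\log^2K)$. Since $r=\Omega(\log^4K)$, this is at most $(\beta-\eta/2)r$ for large $K$. Hence the path curvature is less than $\beta$ for every choice of hidden elements.

\emph{The optimum.} The hidden elements together with $g_{K+1},\dots,g_{2K}$ form a feasible set. It has $b=K$ and opens every level in $(m_0,K]$. Thus
\[f(S^*)\ge\kappa(H_K-H_{m_0})=(\kappa-o(1))\ln K.\]

\emph{Indistinguishability.} Define $f^0$ by \eqref{eq:f1} using rule (ii) alone. This function does not depend on the hidden elements. A feasible set has no crowded slot, so its $f^0$-value is at most $(1+\eta)H_{2K+1}$.

If $f(S)\ne f^0(S)$, then some level satisfies (i) but not (ii). In that case, more than $s$ slots meet $S$ in exactly their hidden element. For a fixed $S$, this has probability at most $\binom{pK}{s+1}N^{-(s+1)}\le2^{-s}$.

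Fix the random bits of the algorithm and run it against $f^0$. This determines at most $Q$ queries and one output, where $Q$ is polynomial in $|X|=O(K^2)$. With probability at least $1-(Q+1)2^{-s}=1-o(1)$, the functions $f$ and $f^0$ agree on all of these sets, and then the run against $f$ is identical. The expected ratio is therefore at most
\[\frac{1+\eta}{c(\beta-\eta)}+o(1).\]
Averaging over the random bits, some fixed choice of hidden elements satisfies the same bound. Take $\eta$ small and then $K$ large.
\end{proof}

\subsection{Tightness Under a Global Curvature Bound}
The objective above is controlled only along the greedy path. One might hope that greedy does better when the mean curvature is bounded everywhere. For large $\beta$, the improvement is negligible. To show this, we let the levels open gradually and add two terms that raise the gains at sets off the path.

\begin{theorem}\label{thm:global}
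For every integer $p\ge1$ and every $\epsilon>0$, there is a $\beta_0$ with the following property. For each $\beta\ge\beta_0$, some normalized monotone instance on an intersection of $p$ partition matroids has global curvature at most $\beta$, and its greedy solution satisfies
\[0<f(S_k)\le\frac{1+\epsilon}{c_p\beta}\,f(S^*).\]
\end{theorem}
\begin{proof}
Use the constraint of Sec.~\ref{sec:oracle} with $N=1$, so that $a_i\le pi$. Fix $\eta\in(0,1/6]$ and put $\Lambda=2/\eta^2$. Choose integers $L\ge2$ and $m_0$ such that
\[c\ln x\le x-1\ \text{ for }x\ge L,\qquad H_n+1\le\eta n\ \text{ for }n>m_0.\]
Let $w(S)=\sum_{x\in A}1/\ell(x)$, except that $w(S)=0$ when $A=\{x\}$ with $\ell(x)>b$. Let
\[u(S)=\sum_{i=1}^b\frac{(a_{Li}-1)_+}{i^2},\qquad z(S)=\sum_{i=1}^b\frac{\psi_i}{i},\qquad \psi_i=[m_0<i\le K]\left(1-\frac{pi-a_i}{\eta i}\right)_{\!+}.\]
For a parameter $\theta>0$, define
\[f=h+\Lambda(w+u)+\theta z.\]
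Each part is normalized and monotone. The functions $w,u,z$ vanish on $S_m$ and on its feasible one-element extensions, so greedy obtains $H_{2K}$. The slot elements together with $g_{K+1},\dots,g_{2K}$ form a feasible set of value at least $\theta(H_K-H_{m_0})$.

We claim that the global curvature is at most
\begin{equation}\label{eq:claim}
C+\theta\,(1/c+5\eta),
\end{equation}
where $C$ depends only on $p$ and $\eta$. Given the claim, choose $\theta$ so that \eqref{eq:claim} equals $\beta-1$. The greedy ratio is at most $1/\theta+o(1)$ as $K\to\infty$. Taking $\eta$ small, then $\beta_0$ large, and then $K$ large proves the theorem.

To prove the claim, fix any set $S$ and a sequence of length $r$ outside it. Below, $m=|S\cap G|$, and $A$ and $a_i$ refer to $S$. Call a slot element $x$ \emph{fresh} if $A=\emptyset$ and $\ell(x)>m$. For elements outside $S$, the definitions give
\begin{align}
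f_g(S)&\ge\frac1{m+2}+\Lambda\frac{(a_{L(m+1)}-1)_+}{(m+1)^2}&&\text{for }g\in G,\label{eq:baseg}\\
f_x(S)&\ge\frac1{m+1}&&\text{for a slot element $x$, if }A=\emptyset,\label{eq:baseempty}\\
f_x(S)&\ge\frac\Lambda{\ell(x)}&&\text{for a slot element $x$ that is not fresh.}\label{eq:basex}
\end{align}
In particular, $f_x(S)\ge1/\ell(x)$ for every slot element. We will also use $\sum_{i\ge y}i^{-2}\le2/y$ for $y>0$.

\emph{Step 1: the part $h+\Lambda(w+u)$.} Since $h$ is submodular and $h_x(S)\le f_x(S)$, it contributes at most $1$ per element.

At any superset of $S$, an element of $G$ raises $w$ by at most $1/(m+1)$ and $u$ by at most $pL/(m+1)$. By \eqref{eq:baseg}, these gains contribute at most $2\Lambda(1+pL)$.

A slot element $x$ raises $u$ by at most $2L/\ell(x)$. It raises $w$ by at most $1/\ell(x)$, plus an extra $1/\ell(x')$ when the only slot element already present is some $x'$ whose level exceeds the current value of $b$. In that event $\ell(x')>m$, and there are two possibilities. If $A=\emptyset$, then $1/\ell(x')\le f_x(S)$ by \eqref{eq:baseempty}. If $A=\{x'\}$, then the extra term already appears in $w_x(S)$, so again $1/\ell(x')\le f_x(S)$. These gains thus contribute at most $\Lambda(2L+2)$.

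In total, this part contributes at most $Cr$, with $C=1+2\Lambda(1+pL)$.

\emph{Step 2: the part $\theta z$, at slot elements that are not fresh.} Such an element $x$ raises $z$ by at most $\sum_{i\ge\ell(x)}1/(\eta i^2)\le2/(\eta\ell(x))$. By \eqref{eq:basex}, it contributes at most $2\theta/(\eta\Lambda)=\eta\theta$. These elements contribute at most $\eta\theta r$ in total.

\emph{Step 3: the part $\theta z$, at fresh elements and elements of $G$.} We show that these contribute at most $\theta(1/c+4\eta)r$.

Suppose first that $a_{L(m+1)}\ge\eta(m+1)+1$. Then no element is fresh, and \eqref{eq:baseg} gives $f_g(S)\ge\Lambda\eta/(m+1)$. Each $g\in G$ raises $z$ by at most $1/(m+1)$, and so contributes at most $\theta/(\Lambda\eta)\le\eta\theta$.

Now suppose that $a_{L(m+1)}<\eta(m+1)+1$. The elements in question affect only the terms of $z$ with $i>m$, and their gains at $S$ are at least $1/(m+2)$. If all those terms are zero at the end of the sequence, there is nothing to prove. Otherwise, let $n>\max\{m,m_0\}$ be the index of the last positive term. The contribution is at most $\theta D$, where by \eqref{eq:harm} and the choice of $m_0$,
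\[D=(m+2)(H_n-H_m)\le(m+1)\ln\frac n{m+1}+\eta n.\]
The sequence contains at least $n-m$ elements of $G$. There are two cases.
\begin{itemize}
\item If $n>L(m+1)$, then $r\ge n-m\ge n/2$. The choice of $L$ gives
\[D\le\frac{n-m-1}{c}+\eta n\le\frac rc+2\eta r.\]
\item If $n\le L(m+1)$, then $a_n<\eta(m+1)+1\le2\eta n$. Since $\psi_n>0$ at the end, the final set has more than $(p-\eta)n$ slot elements of level at most $n$. Hence $r\ge(n-m)+(p-3\eta)n\ge n/2$. By \eqref{eq:harm} and $c>3$,
\[D\le\frac{r+3\eta n}{c}+\eta n\le\frac rc+4\eta r.\]
\end{itemize}
Adding the three steps gives \eqref{eq:claim}.
\end{proof}

\section{Conclusion \& Future Work}\label{sec:conclusion}
Once it is normalized by length, the curvature sum of Smith \& Thai gives greedy a ratio of $1/(c_p\beta)$ on every $p$-system, independent of the rank. When $\beta>1$ is measured along the greedy path, no algorithm making polynomially many value queries can guarantee a better constant. When it is measured globally, the ratio is still asymptotically exact for greedy as $\beta\to\infty$.

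Three questions are left open. Our examples do not cover path curvature exactly $1$. Under a global bound, we determine neither the exact greedy ratio at a fixed $\beta$ nor the best ratio of other algorithms, which for $\beta$ near $1$ exceeds $1/(c_1\beta)$ on a single matroid \cite{cfk}. Finally, Lemma~\ref{lem:interval} reorders the optimal solution, which cannot in general be done for an adaptive policy. An adaptive counterpart of Theorem~\ref{thm:ratio} would therefore need a further idea.

\end{document}
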